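\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ss}{\mathfrak{S}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Aut}{\mathcal{A}_{\neg\psi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Soundness of Augmented Barrier Certificates]{Soundness of Augmented
Barrier Certificates for HyperLTL via Quantifier Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hyperproperties constrain several executions of a system jointly. Anand,
Murali, Trivedi, and Zamani showed that a discrete-time uncertain dynamical
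system satisfies a HyperLTL formula, with any quantifier prefix, if a single
augmented barrier certificate separates two consecutive transitions on every
lasso of a B\"uchi automaton for the negated body of the formula. Their proof
goes through two evaluation games and five lemmas. This paper derives the same
theorem directly from the semantics of HyperLTL, using two elementary facts.
The first moves the quantifier over time past one trace quantifier. The second
says that every accepting path of the automaton contains a lasso as a
subsequence. The state and input sets need only be nonempty, and no regularity
is required of the dynamics or the certificate.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Control theory often settles a question about infinitely long trajectories by
checking an inequality over a single step. Barrier certificates do this for
safety: if a function never increases along trajectories, then no trajectory
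leads from the region where it is nonpositive to the region where it is
positive. The method suits cyber-physical systems because it does not require
a finite model of the state space.

Many security requirements, however, compare trajectories with one another.
Opacity, for example, asks that each execution starting in a secret state have
a counterpart that starts elsewhere and looks the same to an observer.
Requirements of this kind are called \emph{hyperproperties}~\cite{CS10}, and
the logic HyperLTL~\cite{CFK14} expresses them by placing trace quantifiers in
front of a formula of linear temporal logic (LTL).

Anand, Murali, Trivedi, and Zamani~\cite{AMTZ21,AMTZ24} extended the barrier
method to HyperLTL. Their \emph{augmented barrier certificates} (ABCs) are
defined on several copies of the system, and the input of each copy is
quantified like the corresponding trace. Their main
theorem~\cite[Theorem~3.10]{AMTZ21} states that the specification holds if one
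ABC separates a pair of consecutive transitions on every lasso of an automaton
for the negated body. The proof introduces a stage-based game, a turn-based
game, and a class of formulae called conditional invariances. It transfers
strategies between the games (Lemma~3.1 there), treats one conditional
invariance (Lemma~3.6), and then treats disjunctions, conjunctions, and
conjunctive normal forms (Lemmas~3.7--3.9).

\vspace{0.5em}\noindent\textbf{Contributions.}
We prove this theorem, for all quantifier prefixes and nondeterministic
automata, without games, strategies, or conditional invariances. The
simplification comes from carrying just one statement through the quantifier
prefix, namely that \emph{the certificate never increases}. This takes a
one-line exchange rule, applied once per quantifier
(Lemma~\ref{lem:descent}). The statement mentions no transition pair, so there
are no separate guarantees to combine afterwards. What remains concerns a
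single path of the automaton and follows by erasing loops
(Lemma~\ref{lem:lasso}). This second lemma also justifies the passage from
arbitrary accepting runs to lassos, which is used without proof
in~\cite{AMTZ21}. The Appendix contains the complete argument.

\vspace{0.5em}\noindent\textbf{Related Literature.}
Barrier certificates are due to Prajna and Jadbabaie~\cite{PJ04}, and Liu and
Zamani~\cite{LZ21} used them on two copies of a system to verify approximate
opacity. Wongpiromsarn, Topcu, and Lamperski~\cite{WTL16} introduced the idea
of reducing the runs of a B\"uchi automaton to finitely many paths and cycles
and blocking two consecutive transitions on each. Lemma~\ref{lem:lasso} is a
form of that reduction, proved by textbook loop erasure. For properties of
single traces in discrete time, their method was later subsumed by co-B\"uchi
barrier certificates~\cite{MTZ23} and closure certificates~\cite{MTZ24}.

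Building a witness trace one step at a time is the classical simulation
argument. For HyperLTL it is usually phrased in terms of
strategies~\cite{CFST19,BF22}, with games of partial information handling
general prefixes~\cite{BF25,WZ25}. Correnson and Finkbeiner~\cite{CF25} avoid
games by using coinduction, for $\forall^*\exists^*$ formulae with a safety
body. The recursion behind our exchange rule is the one in their Section~3.4.
The observation that suitable inputs keep an ABC from increasing appears in
the proof of~\cite[Lemma~3.6]{AMTZ21}. Thus the theorem and the ingredients
are known, and our contribution is the shorter route between them. All
numbering and comparisons refer to the preprint~\cite{AMTZ21}. We have not had
access to the text of the journal version~\cite{AMTZ24}, and we know of no
proof of the theorem by other authors.

\section{Problem Definition}
\label{sec:prelims}

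Let $\N=\{0,1,2,\ldots\}$. For a nonempty finite sequence $v$, the sequence
$vvv\ldots$ is written $v^\omega$. A \emph{subsequence} keeps the order of the
terms but may skip some of them. The symbols $\mu,\mu_1,\mu_2,\ldots$ stand for
quantifiers in $\{\forall,\exists\}$. Both quantifiers are \emph{monotone}: an
implication that holds for all values of its variables remains true when the
same quantifier prefix is placed in front of each side.

\subsection{Discrete-Time Uncertain Dynamical Systems}
A \emph{system} $\Ss=(X,W,f)$ consists of a nonempty state set $X$, a nonempty
input set $W$, and a map $f:X\times W\to X$. (In~\cite{AMTZ21} these sets lie
in Euclidean spaces and are tacitly nonempty.) An \emph{execution} is a
sequence $\rho$ of pairs $\rho(t)=(x(t),w(t))\in X\times W$ with
\[
  x(t+1)=f(x(t),w(t))\qquad\text{for all }t\in\N.
\]
Throughout, the variables $t$, $x$, $w$, and $\rho$, with or without
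subscripts, range over $\N$, $X$, $W$, and the executions, respectively. Given
executions $\rho_1,\ldots,\rho_p$, we write $\tilde x(t)\in X^p$ for the tuple
of their states at time $t$.

Let $\AP$ be a finite set of atomic propositions, let $\Sigma=2^{\AP}$, and
let $L:X\to\Sigma$ be a labeling function, applied to tuples componentwise.
The \emph{trace} of an execution is the word $L(x(0))L(x(1))\ldots$, and
$T(\Ss,L)$ is the set of these words.

\subsection{HyperLTL Specifications}
A \emph{HyperLTL specification} has the form
$\phi=\mu_1\pi_1\ldots\mu_p\pi_p\,\psi$. Its \emph{body} $\psi$ is an LTL
formula over the atoms $a_{\pi_i}$, where $a\in\AP$ and $1\le i\le p$. The
body is evaluated on infinite words over $\Sigma^p$, with $a_{\pi_i}$ true at
the letters whose $i$-th component contains $a$. The relation
$T(\Ss,L)\models\phi$ is defined by letting each $\pi_i$ range over $T(\Ss,L)$
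and reading the $p$ traces in parallel as one such word. Since the executions
map onto the traces, we may quantify over executions instead. Hence
$T(\Ss,L)\models\phi$ means exactly that
\begin{equation}
\label{eq:semantics}
  \mu_1\rho_1\ldots\mu_p\rho_p:\quad
  L(\tilde x(0))L(\tilde x(1))\ldots\models\psi.
\end{equation}

\subsection{B\"uchi Automata}
A nondeterministic B\"uchi automaton (NBA) $(\Sigma^p,Q,q_0,\Delta,F)$ is a
finite directed graph with state set $Q$, edge set $\Delta$, initial state
$q_0$, and accepting states $F\subseteq Q$. Self-loops and parallel edges are
allowed. Each edge, or \emph{transition}, is labeled by a subset of
$\Sigma^p$, which may be given as a single letter or as a Boolean combination
of atoms. We write paths as sequences of edges. An \emph{accepting path} is an
infinite path $e_0e_1\ldots$ from $q_0$ that visits some state of $F$
infinitely often. A word is accepted if, for some accepting path and every
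$t$, its $t$-th letter belongs to the label of $e_t$.

For every LTL formula there is an NBA accepting exactly the words that satisfy
it~\cite{VW94}. We let $\Aut$ be any such automaton for $\neg\psi$. The
\emph{region} of an edge $e$ is
\[
  [e]=\{\tilde x\in X^p \mid L(\tilde x)\text{ belongs to the label of }e\}.
\]

A \emph{lasso} $(u,v)$ consists of a simple path $u$ from $q_0$ to a state
$q\in F$ and a simple cycle $v$ from $q$ to $q$. The path is empty if $q=q_0$.
The cycle has at least one edge and may meet the path. A \emph{consecutive
transition pair} of the lasso is a pair of edges $(e,e')$ such that $e'$
immediately follows $e$ somewhere in $uv^\omega$. This includes the pair that
wraps around the cycle. Excluding that pair would only strengthen the
hypothesis of Theorem~\ref{thm:main}, so both conventions are covered.

\subsection{HyperLTL Verification Problem}
The theorem gives a sufficient condition for a positive answer to the
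following problem.

\begin{problem}
\label{prob}
For a system $\Ss$, a labeling function $L$, and a HyperLTL specification
$\phi$, determine whether \eqref{eq:semantics} holds.
\end{problem}

\section{Augmented Barrier Certificates (ABCs)}
\label{sec:abc}

Fix $\Ss$, $L$, and $\phi=\mu_1\pi_1\ldots\mu_p\pi_p\,\psi$. We first deal
with the quantifiers, without reference to the automaton. We then deal with
the automaton, without reference to the system.

\subsection{ABCs along Executions}
We recall the certificates of~\cite[Definition~3.3]{AMTZ21}.

\begin{definition}[ABC]
\label{def:abc}
A function $\B:X^p\to\R$ is an \emph{ABC} from $A\subseteq X^p$ to
$B\subseteq X^p$, for the prefix $\mu_1,\ldots,\mu_p$, if
\begin{equation}
\label{eq:sign}
  \B\le 0\text{ on }A,\qquad \B>0\text{ on }B,
\end{equation}
and
\begin{multline}
\label{eq:step}
  \forall x_1\,\mu_1w_1\;\ldots\;\forall x_p\,\mu_pw_p:\\
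  \B\big(f(x_1,w_1),\ldots,f(x_p,w_p)\big)\le\B(x_1,\ldots,x_p).
\end{multline}
An ABC \emph{for a pair of edges} $(e,e')$ is an ABC from $[e]$ to $[e']$.
\end{definition}

Condition~\eqref{eq:step} quantifies over single steps. The first lemma turns
it into a statement about whole executions, with the same prefix
as~\eqref{eq:semantics}.

\begin{lemma}[From steps to executions]
\label{lem:descent}
If $\B$ satisfies \eqref{eq:step}, then
\begin{equation}
\label{eq:descent}
  \mu_1\rho_1\ldots\mu_p\rho_p\;\forall t:\quad
  \B(\tilde x(t+1))\le\B(\tilde x(t)).
\end{equation}
\end{lemma}

\begin{remark}
A tuple of executions along which $\B$ never increases cannot visit $B$ at or
after a visit to $A$. This holds at once for all $A$ and $B$
satisfying~\eqref{eq:sign}. By monotonicity of the quantifiers, Lemmas~3.6--3.9
of~\cite{AMTZ21} therefore all follow from~\eqref{eq:descent}. We do not need
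them.
\end{remark}

\subsection{ABCs along Lassos}
The hypothesis of the theorem concerns only lassos, but an accepting path need
not follow a lasso.

\begin{example}[A detour]
Take edges $a:q_0\to q_1$, $b:q_1\to q_2$, $c:q_1\to q_1$, and
$d:q_2\to q_2$, with $F=\{q_2\}$. The only lasso is $(ab,d)$. The accepting
path $acbd^\omega$ never takes $b$ immediately after $a$, although it does
take them in that order.
\end{example}

Order is all that matters to a nonincreasing function, and the order of some
lasso is always preserved.

\begin{lemma}[From accepting paths to lassos]
\label{lem:lasso}
Every accepting path of an NBA contains $uv^\omega$ as a subsequence for some
lasso $(u,v)$.
\end{lemma}

The two lemmas give the sufficient condition for Problem~\ref{prob}.

\begin{theorem}[{\cite[Theorem~3.10]{AMTZ21}}]
\label{thm:main}
Let $\Ss$ be a system with labeling function $L$, let
$\phi=\mu_1\pi_1\ldots\mu_p\pi_p\,\psi$ be a HyperLTL specification, and let
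$\Aut$ be an NBA for $\neg\psi$. Suppose that a single function $\B$ is an
ABC, for the prefix of $\phi$, for at least one consecutive transition pair of
every lasso of $\Aut$. Then $T(\Ss,L)\models\phi$.
\end{theorem}

\section{Discussion and Conclusion}
\label{sec:discussion}

\subsection{Beyond Consecutive Pairs}
Let $\B$ satisfy~\eqref{eq:step}. Call an edge $e$ \emph{low} if $\B\le0$ on
$[e]$, and \emph{high} if $\B>0$ on $[e]$. The proof of
Theorem~\ref{thm:main} never uses that the two edges of a pair are adjacent.
It is enough that, for every lasso, $uv^\omega$ takes a low edge and at some
later time a high edge. This helps when an edge labeled ``true'' lies between
the two, since such an edge cannot be separated from any edge with a nonempty
region.

Each $uv^\omega$ is itself an accepting path. By Lemma~\ref{lem:lasso}, the
relaxed hypothesis therefore holds if and only if every accepting path takes a
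low edge and later a high edge. Once the edges are classified, this can be
checked without listing the lassos. Add one bit to the automaton to record
that a low edge has been taken, delete the high edges leaving states where the
bit is set, and test that no accepting path remains. This checks a given $\B$
and does not address the difficulty of finding one.

\subsection{Conclusion}
The soundness of a common ABC rests on a quantifier exchange and on loop
erasure. The argument also shows where it matters that the certificate is
common: \eqref{eq:descent} is established once, before any lasso is
considered. The separate procedure of~\cite{AMTZ21} for the
$\forall^*\exists^*$ fragment switches between several certificates. It is not
part of Theorem~\ref{thm:main}, and we make no claim about it.

\section{Appendix}
\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:descent}}
Every predicate $P$ on $\N\times X\times W$ obeys the exchange rule
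\begin{equation}
\label{eq:exchange}
  \forall t\,\forall x\,\mu w:\ P(t,x,w)
  \quad\Longrightarrow\quad
  \mu\rho\,\forall t:\ P(t,\rho(t)).
\end{equation}
For $\mu=\forall$, substitute $\rho(t)$ for $(x,w)$. For $\mu=\exists$, start
from any $x(0)\in X$ and, given $x(t)$, choose $w(t)$ with $P(t,x(t),w(t))$
and set $x(t+1)=f(x(t),w(t))$.

Let $D_i(x_1,w_1,\ldots,x_i,w_i)$ be formula~\eqref{eq:step} with its first
$i$ blocks $\forall x_j\,\mu_jw_j$ removed, so that $D_{i-1}$ is
$\forall x_i\,\mu_iw_i:D_i$. For any executions $\rho_1,\ldots,\rho_{i-1}$,
rule~\eqref{eq:exchange} with
$P(t,x,w)=D_i(\rho_1(t),\ldots,\rho_{i-1}(t),x,w)$ reads
\[
  \forall t:\ D_{i-1}(\rho_1(t),\ldots,\rho_{i-1}(t))
  \quad\Longrightarrow\quad
  \mu_i\rho_i\,\forall t:\ D_i(\rho_1(t),\ldots,\rho_i(t)).
\]
By monotonicity we may put $\mu_1\rho_1\ldots\mu_{i-1}\rho_{i-1}$ in front of
both sides. The resulting implications, for $i=1,\ldots,p$, lead from the
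hypothesis $D_0$ to
\[
  \mu_1\rho_1\ldots\mu_p\rho_p\;\forall t:\ D_p(\rho_1(t),\ldots,\rho_p(t)),
\]
which is~\eqref{eq:descent}. \qed

\subsection{Proof of Lemma~\ref{lem:lasso}}
Let the path visit $q\in F$ infinitely often. Since $\Delta$ is finite, from
some time on the path takes only edges that it takes infinitely often. Cut it
at two successive visits to $q$ after that time, obtaining a prefix $\alpha$
from $q_0$ to $q$ followed by a segment $\beta$ from $q$ to $q$. Erasing loops
from $\alpha$ until no state repeats leaves a simple path $u$ from $q_0$ to
$q$, which is a subsequence of $\alpha$. Erasing the loops at interior states
of $\beta$ leaves a simple cycle $v$ from $q$ to $q$. Each edge of $v$ occurs
infinitely often in the path, so the edges of $v^\omega$ can be found one
after another beyond $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The function $\B$ satisfies~\eqref{eq:step} (if there are no lassos, take
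$\B=0$), so \eqref{eq:descent} holds by Lemma~\ref{lem:descent}. By
monotonicity, \eqref{eq:semantics} follows once we show that $\psi$ holds for
every tuple of executions along which $\B(\tilde x(t))$ is nonincreasing.

Suppose that such a tuple violates $\psi$. Then $\Aut$ has an accepting path
$e_0e_1\ldots$ with $\tilde x(t)\in[e_t]$ for all $t$. By
Lemma~\ref{lem:lasso} this path contains $uv^\omega$ as a subsequence for some
lasso, and $\B$ is an ABC for a consecutive transition pair of that lasso.
The pair therefore equals $(e_s,e_t)$ for some $s<t$, and \eqref{eq:sign}
gives
\[
  \B(\tilde x(s))\le 0<\B(\tilde x(t)).
\]
This is impossible, because $\B$ does not increase along the tuple. \qed

\end{document}
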